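# The Minimax Sample Size for Bounded-Degree Gaussian Differential Networks with Unrestricted Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating the difference of two precision matrices rely on incoherence, irrepresentability or eigenvalue conditions. We study how many Gaussian observations are needed when the two covariance matrices are arbitrary. Suppose that the difference involves at most $k$ of the $p$ variables, has at most $d$ nonzero entries per row, and has nonzero entries of size at least $\tau$ relative to the diagonals of the precision matrices. For $\tau\le1/4$, $2\le k\le p/2$ and $p\ge32$, the minimax sample size per group for sign recovery exceeds $k+c\tau^{-2}\log p$. It is at most $k+Cd^2\tau^{-4}\log p$, and also at most $C(k+d\tau^{-2}\log p)$. For fixed $d$ and $\tau$ it is therefore $k+\Theta(\log p)$, so each changed variable costs one observation. A lower bound of order $k$ persists under the irrepresentability condition for the D-trace loss, with condition numbers of order $k$. The estimators attaining the upper bounds use exhaustive search.

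## 1. Introduction

Two biological conditions often share most of a complicated regulatory network, and interest lies in the few interactions that differ. Let $X_1,\ldots,X_{n_X}\sim N(0,\Sigma_X)$ and $Y_1,\ldots,Y_{n_Y}\sim N(0,\Sigma_Y)$ be independent vectors in $\mathbb R^p$, $p\ge2$, with precision matrices $\Omega_X$ and $\Omega_Y$. Put $n=\min(n_X,n_Y)$. The differential network is $\Delta=\Omega_Y-\Omega_X$. We call a variable changed if its row of $\Delta$ is nonzero, and write $s$ for the number of nonzero entries of $\Delta$.

A single sparse network can be learned without conditions on its spectrum. Misra et al. (2020) showed that $O(d\tau^{-2}\log p)$ observations suffice if the degree is $d$ and the nonzero partial correlations have size at least $\tau$. Neither the condition number nor the total number of edges enters. Wang et al. (2010) gave lower bounds for that problem.

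Less is known when only the difference is sparse. Zhao et al. (2014) estimated $\Delta$ directly under mutual incoherence. Yuan et al. (2017) introduced the lasso penalized D-trace estimator and proved sign consistency under an irrepresentability condition, with $n$ of order $s^4\log p$ when their other constants are fixed. Related guarantees appear in Liu et al. (2017) and Jiang et al. (2018). Cai & Zhang (2021) obtained the Frobenius rate $(s\log p/n)^{1/2}$ under bounded eigenvalues, and Zhao et al. (2024) found a minimax estimation rate under boundedness conditions. All of these restrict the underlying distributions. Gangrade et al. (2017) gave lower bounds for detecting a change between two sparse graphs.

We ask how far such guarantees can be improved. For bounded degree and fixed normalized signal strength, all covariance conditions can be dropped, and $k+O(\log p)$ observations suffice for $k$ changed variables. No estimator can improve the coefficient of $k$, however large the other sample is. Thus the theorem of Misra et al. (2020) has no analogue for differences that depends on the degree alone. To our knowledge, neither the additive lower bound nor the matching upper bound was known.

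Section 2 introduces a score function and an estimator. Section 3 states the lower and upper bounds, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. Methods

### 2.1. A Score Function for the Changed Variables

Let $V$ be the set of changed variables. For $G\in\{X,Y\}$ and $W\subseteq\{1,\ldots,p\}$, write $\Omega_G^W=(\Sigma_{G,WW})^{-1}$. This matrix is a Schur complement in $\Omega_G$. If $W\supseteq V$, the subtracted term is the same in both groups, so
$$\Omega_Y^W-\Omega_X^W=\Delta_{WW},\qquad \Omega_G^W\preceq\Omega_{G,WW}. \tag{1}$$
The main task is therefore to find $V$. A similar restriction to changed variables is used for causal graphs by Wang et al. (2018).

Put $\Sigma_Z=(\Sigma_X+\Sigma_Y)/2$ and
$$B(U)=2\log\det\Sigma_{Z,UU}-\log\det\Sigma_{X,UU}-\log\det\Sigma_{Y,UU},\qquad B(\emptyset)=0.$$
This is four times the Bhattacharyya distance between the two marginal laws on $U$, a classical selection criterion (Kailath, 1967). Lemma 1 below shows that $V$ maximizes it, with a gap that does not depend on conditioning.

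The vectors $Z_i=(X_i+Y_i)/\sqrt2$, $i\le n$, form an exact Gaussian sample with covariance $\Sigma_Z$. Let $\hat\Sigma_G=n^{-1}\sum_{i\le n}G_iG_i^T$ for $G\in\{X,Y,Z\}$, and define $\hat B(U)$ by substituting these matrices into $B(U)$. A sample log determinant is heavily biased when $|U|$ is close to $n$, but its bias depends only on $n$ and $|U|$ (Cai et al., 2015). The three biases cancel, so $\hat B(U)$ is unbiased whenever $|U|\le n$.

### 2.2. Algorithm

Given $k<n$ and $\eta\ge1$, set
$$\epsilon=4\{(\eta+1)\log p/(n-k)\}^{1/2},\qquad\lambda=9\epsilon .$$

**Algorithm 1.**

(a) Let $\hat V$ maximize $\hat B(U)-\lambda|U|$ over $|U|\le k$.

(b) For $G\in\{X,Y\}$, compute $\tilde\Omega_G=(n-|\hat V|+1)(n\hat\Sigma_{G,\hat V\hat V})^{-1}$. Put $\tilde\Delta=\tilde\Omega_Y-\tilde\Omega_X$ and $\hat w_i=(\tilde\Omega_X+\tilde\Omega_Y)_{ii}$.

(c) Set $\hat\Delta_{ij}=\tilde\Delta_{ij}$ if $i,j\in\hat V$ and $|\tilde\Delta_{ij}|>\lambda(\hat w_i\hat w_j)^{1/2}$, and $\hat\Delta_{ij}=0$ otherwise.

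Step (a) is an exhaustive search. The algorithm serves to locate the statistical limit and is not a computational competitor of the D-trace estimator.

## 3. Theoretical Properties

### 3.1. The Signal Condition

Let $\omega_i=(\Omega_X+\Omega_Y)_{ii}$. For $1\le d\le k$ and $0<\tau<1$, let $\mathcal P(k,d,\tau)$ consist of all positive definite pairs $(\Sigma_X,\Sigma_Y)$ such that $|V|\le k$, each row of $\Delta$ has at most $d$ nonzero entries, and
$$|\Delta_{ij}|\ge\tau(\omega_i\omega_j)^{1/2}\quad\text{whenever }\Delta_{ij}\ne0. \tag{2}$$
Always $|V|\le s\le d|V|$. If the diagonal of $\Delta$ vanishes, (2) says that each changed partial correlation changes by at least $2\tau$. Some normalization is unavoidable, because a change of units rescales $\Delta$ without altering the experiment.

The signal condition of Yuan et al. (2017) bounds the raw entries $|\Delta_{ij}|$ from below. Such a bound gives (2) when the $\omega_i$ are bounded, but in general the two conditions are not comparable. To state their other assumptions, let $S$ be the support of $\Delta$ and put
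$$\Gamma=\tfrac12(\Sigma_X\otimes\Sigma_Y+\Sigma_Y\otimes\Sigma_X),\qquad \alpha=1-\max_{e\notin S}\|\Gamma_{eS}\Gamma_{SS}^{-1}\|_1,\qquad\kappa_\Gamma=\|\Gamma_{SS}^{-1}\|_{1,\infty},$$
where $\|\cdot\|_{1,\infty}$ is the largest absolute row sum. Their irrepresentability condition is $\alpha>0$. The following inequality replaces it in the analysis of Algorithm 1.

**Lemma 1.** *For every pair in $\mathcal P(k,d,\tau)$ and every set $U$,*
$$B(V)-B(U)\ge\frac{\tau^2}{2d}\,|V\setminus U|.$$

### 3.2. Sample Sizes

For a class $\mathcal P$, let $\mathcal R(\mathcal P)=\inf_{\hat\Delta}\sup_{\mathcal P}\mathrm{pr}(\operatorname{sgn}\hat\Delta\ne\operatorname{sgn}\Delta)$, the infimum being over all estimators. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We begin with the lower bounds.

**Theorem 1.** *Let $\tau\le1/4$, $2\le k<p$ and $N=\binom{p-k+2}{2}$. The following hold for every finite value of $\max(n_X,n_Y)$.*

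*(a) We have*
$$\mathcal R\{\mathcal P(k,1,\tau)\}\ge1-\frac{4\tau^2(n-h)_++\log2}{\log N},\qquad h=k-2.$$

*(b) On the subclass of $\mathcal P(k,d,\tau)$ where $\Delta$ has zero diagonal, the same bound holds with $h=d\lfloor(k-2)/(d+1)\rfloor$.*

*(c) We have*
$$\mathcal R\{\mathcal P(k,d,\tau)\}\ge1-\frac{\tfrac12(n-k+d)_+\log(1+d)+\log2}{\log\binom{p-k+d}{d}}.$$

In the examples for (a) and (b), all of $\Delta$ is known except the location of one edge. Part (b) shows that the obstruction does not require changes on the diagonal. With $d=1$, each of the other changed edges costs one observation.

The examples behind Theorem 1 are very ill-conditioned. A linear lower bound already holds with moderate conditioning, and irrepresentability does not remove it.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. Let $K_0\le K\le k<p$. Let $\mathcal Q$ be the subclass of $\mathcal P(k,1,1/4)$ on which $\alpha\ge1/2$, $\kappa_\Gamma\le3K$, and all eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/(2K),2]$. If $\max(n_X,n_Y)\le c(kK)^{1/2}$, then $\mathcal R(\mathcal Q)\ge2/5$. In particular, order $k$ observations are necessary when $K=k$.*

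The next two results are the upper bounds.

**Theorem 3.** *Let $\eta\ge1$ and $n\ge k+2\times10^4(\eta+1)d^2\tau^{-4}\log p$. For every pair in $\mathcal P(k,d,\tau)$, with probability at least $1-28p^{-\eta}$, Algorithm 1 gives $\operatorname{sgn}\hat\Delta=\operatorname{sgn}\Delta$ and*
$$\max_{i,j}\frac{|\hat\Delta_{ij}-\Delta_{ij}|}{(\omega_i\omega_j)^{1/2}}\le8\Big\{\frac{(\eta+1)\log p}{n-k}\Big\}^{1/2}.$$

**Theorem 4.** *Let $\eta\ge1$ and $n\ge C(k+\eta d\tau^{-2}\log p)$. Step (a) of Algorithm 1 can be replaced by a search depending on $k$, $d$ and $\tau$ so that, for every pair in $\mathcal P(k,d,\tau)$, the conclusions of Theorem 3 hold with probability at least $1-8p^{-\eta}$.*

**Corollary 1.** *Let $\tau\le1/4$, $2\le k\le p/2$ and $p\ge32$. Let $n^*$ be the least common sample size for which $\mathcal R\{\mathcal P(k,d,\tau)\}\le1/4$. Then*
$$k+\frac{\log p}{16\tau^2}<n^*\le\min\Big\{k+\frac{Cd^2\log p}{\tau^4},\ C\Big(k+\frac{d\log p}{\tau^2}\Big)\Big\}.$$

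For fixed $d$ and $\tau$, this gives $n^*-k\asymp\log p$. For fixed $d$ alone, it gives $n^*\asymp k+\tau^{-2}\log p$ uniformly in the other parameters. For fixed $\tau$ and $d\le p^{1/2}$, Theorem 1(c) shows that the dependence on $d$ in Theorem 4 is optimal up to a factor $\log(1+d)$.

By comparison, Theorem 1 of Yuan et al. (2017) asks for order $s^4\kappa_\Gamma^4\alpha^{-2}\log p$ observations. Their estimator is efficiently computable and their theory covers non-Gaussian data. Our upper bounds offer neither feature.

## 4. Discussion

Three questions remain. First, as $\tau\to0$ with $d$ fixed, we locate $n^*-k$ only between the orders $\tau^{-2}\log p$ and $\tau^{-4}\log p$. Second, when the diagonal of $\Delta$ vanishes, the coefficient of $k$ lies between $d/(d+1)$ and $1$. Lemma 3 charges the first group one observation for each positive eigenvalue of a block of $\Delta$, which suggests that the inertia of $\Delta$ determines the answer. Third, we do not know whether a polynomial-time method can achieve $k+O(\log p)$ for fixed $d$ and $\tau$.

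## Appendix: Technical proofs

### Tail Bounds

We use two facts about a Wishart matrix $A$ of order $q$ with $n\ge q$ degrees of freedom and scale $\Sigma$ (Muirhead, 1982, §3.2).

- The ratios of successive leading principal minors of $A$, divided by those of $\Sigma$, are independent $\chi^2_n,\ldots,\chi^2_{n-q+1}$ variables.
- For fixed $x\neq0$, $x^T\Sigma^{-1}x/x^TA^{-1}x\sim\chi^2_{n-q+1}$.

We also use $\mathrm{pr}(|\chi^2_f/f-1|>\epsilon)\le2e^{-f\epsilon^2/8}$ for $0<\epsilon<1$. The spectral norm is denoted by $\|\cdot\|$.

**Lemma 2.** *Let $T$ be a sum of at most $m$ independent centred $\log\chi^2$ variables, each with at least $\nu\ge4$ degrees of freedom. Then $\mathrm{pr}(|T|>m\epsilon)\le2e^{-m\nu\epsilon^2/16}$ for $0<\epsilon\le2$.*

*Proof.* The cumulant generating function of $\log\chi_f^2$ has second derivative $\sum_{j\ge0}(f/2+u+j)^{-2}$, which is at most $8/f$ for $|u|\le f/4$ and $f\ge4$. Hence $Ee^{uT}\le e^{4mu^2/\nu}$ for $|u|\le\nu/4$. Apply Markov's inequality with $u=\pm\nu\epsilon/8$. ∎

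### Proof of Theorem 1

The next lemma shows that known changes can use up observations. It relies on the fact that a flat prior on regression coefficients leaves only the residuals informative (Harville, 1974). The construction makes the same coefficients impossible to learn from the second group.

**Lemma 3.** *Let $\Delta_0$ be a nonsingular symmetric matrix of order $k_0$ with $h$ positive eigenvalues, and let $A=(\Delta_0^2)^{1/2}$. Suppose that its nonzero entries satisfy $|\Delta_{0,ij}|>\tau(A_{ii}A_{jj})^{1/2}$. Let $\Theta_1,\ldots,\Theta_N$, $N\ge2$, be positive definite of order $p-k_0$. Suppose that the sign patterns of $I-\Theta_a$ are distinct, that each pair of precision matrices $(\Theta_a,I)$ satisfies (2), and that $\mathrm{KL}\{N(0,\Theta_a^{-1})\,\|\,N(0,I)\}\le\gamma$.*

*Let $\mathcal P$ contain all pairs that satisfy (2) and have $\Delta=\mathrm{diag}(\delta\Delta_0,I-\Theta_a)$ for some $a$ and some $\delta>0$. Then, for every $n_Y$,*
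$$\mathcal R(\mathcal P)\ge1-\{\gamma(n_X-h)_++\log2\}/\log N .$$

*Proof.* Additional observations can only help, so assume $n_X\ge h$. In an orthonormal basis of the first $k_0$ coordinates, write $\Delta_0=\mathrm{diag}(\Delta_+,-\Delta_-)$, where $\Delta_\pm\succ0$ and $\Delta_+$ has order $h$. For $\beta\in[-L,L]^{h\times(p-k_0)}$, define in this basis
$$\Omega_X=\begin{pmatrix}I+\beta\Theta_a\beta^T&0&-\beta\Theta_a\\0&I+\delta\Delta_-&0\\-\Theta_a\beta^T&0&\Theta_a\end{pmatrix},\qquad
\Omega_Y=\begin{pmatrix}I+\beta\Theta_a\beta^T+\delta\Delta_+&0&-\beta\Theta_a\\0&I&0\\-\Theta_a\beta^T&0&I\end{pmatrix}.$$
Their difference has the required form.

Fix $L$ and let $\delta\to\infty$. The congruence by $\mathrm{diag}\{(\delta\Delta_+)^{-1/2},I,I\}$ takes $\Omega_Y$ to a matrix that tends to $I$, uniformly in $(a,\beta)$. Thus $\Omega_Y$ is eventually positive definite. Moreover, the law of the second sample is within $o(1)$, in total variation, of a law that does not depend on $(a,\beta)$. In the original basis, the leading $k_0\times k_0$ block of $\Omega_X+\Omega_Y$ is $\delta A+O(1)$. Hence (2) holds for large $\delta$, and all these pairs belong to $\mathcal P$.

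An observation from the first group has the form $(\xi,\xi',\beta^T\xi+\zeta)$, with independent
$$\xi\sim N(0,I),\qquad \xi'\sim N\{0,(I+\delta\Delta_-)^{-1}\},\qquad\zeta\sim N(0,\Theta_a^{-1}).$$
Regress the third block on the first. Given the $\xi$'s, the third block of the sample is equivalent to the least squares estimate $\hat\beta$ together with $n_X-h$ orthonormal residual contrasts. These contrasts are independent $N(0,\Theta_a^{-1})$ vectors, independent of the $\xi$'s. They and the error $\hat\beta-\beta$ are functions of the $\xi$'s and $\zeta$'s alone.

Give $a$ and $\beta$ independent uniform priors. Conditionally on $a$ and all the $\xi$'s and $\zeta$'s, the law of $\hat\beta$ is a translate of the prior of $\beta$, by an amount that does not depend on $L$. Its total variation distance from that prior tends to zero as $L\to\infty$. By dominated convergence, so does the expected distance.

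Letting first $\delta\to\infty$ and then $L\to\infty$, we find that $\mathcal R(\mathcal P)$ is at least the Bayes error for identifying $a$ from $n_X-h$ independent $N(0,\Theta_a^{-1})$ vectors. Fano's inequality completes the proof. ∎

The classes in Theorem 1 are symmetric in the two groups, so suppose that $n=n_X$. We apply Lemma 3 with single-edge and clique families of the kind used by Wang et al. (2010).

(a) Take $\Delta_0=I_{k-2}$, and let $\Theta_a=I+2\tau(e_ie_j^T+e_je_i^T)$ range over pairs $i<j$. Condition (2) holds with equality. Since $\tau\le1/4$, the divergence is
$$\frac{4\tau^2}{1-4\tau^2}+\frac12\log(1-4\tau^2)\le4\tau^2.$$

(b) Use $N$ matrices $\Theta_a$ of the same form. Let $\Delta_0$ have $\lfloor(k-2)/(d+1)\rfloor$ diagonal blocks $I-11^T$ of order $d+1$. Each block has zero diagonal and $d$ nonzero entries per row. Its eigenvalues are $1$, with multiplicity $d$, and $-d$. Hence $A_{ii}=2d/(d+1)<2$, and Lemma 3 applies with the stated $h$.

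(c) Take $\Delta_0=I_{k-d}$, and let $\Theta_a=I+\theta1_T1_T^T$ range over sets $T$ of size $d$, where $\theta=2\tau/(1-\tau)\le1$. Condition (2) holds because $\theta/(2+\theta)=\tau$. The divergence is at most $\frac12\log(1+d\theta)\le\frac12\log(1+d)$. ∎

### Proof of Theorem 2

We hide a dependence in a random direction, as in lower bounds for residual variances (Verzelen & Gassiat, 2018; Kong & Valiant, 2018). Label $k$ of the variables $0,1,\ldots,b$, where $b=k-1$. The others are independent standard normal in both groups and are omitted from the notation. Put $\sigma=K^{-1/4}$ and $D=\mathrm{diag}(1,\sigma^2I_b)$. Taking $K_0$ large makes $\sigma$ small and $b$ large.

*The models.* The null model is $\Sigma_X=I$, $\Sigma_Y=D^2$. It has $\Delta=\mathrm{diag}\{0,(K-1)I_b\}$, $\alpha=1$ and $\kappa_\Gamma=K$, and belongs to $\mathcal Q$.

For a unit vector $v$ supported on $\{1,\ldots,b\}$, put
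$$E_v(x,u)=x(e_0v^T+ve_0^T)+(x^2-u)vv^T.$$
With $g=1+\sigma^2-\sigma^4$, the alternative is
$$\Sigma_X=I+E_v(\sigma,1-\sigma^2),\qquad \Sigma_Y=D\{I+E_v(\sigma/g,1-1/g)\}D.$$
On the span of $(e_0,v)$, inversion gives
$$\Omega_X=\begin{pmatrix}2&-\sigma^{-1}\\-\sigma^{-1}&\sigma^{-2}\end{pmatrix},\qquad \Omega_Y=\begin{pmatrix}1+\sigma^2/g&-\sigma^{-1}\\-\sigma^{-1}&\sigma^{-2}+K-1\end{pmatrix}.$$
On its orthogonal complement the precision matrices are $I$ and $KI$. Hence $\Delta=\mathrm{diag}\{\sigma^2/g-1,(K-1)I_b\}$, whose sign pattern differs from the null pattern. We have $\omega_0\le3+\sigma^2$ and $\omega_i\le K-1+2K^{1/2}$ for $i\ge1$, so (2) holds with $\tau=1/4$.

The nontrivial block of $\Sigma_X$ has determinant $\sigma^2$ and trace $1+2\sigma^2$, and $\|E_v(\sigma/g,1-1/g)\|\le\sigma+\sigma^2$. These facts give the eigenvalue bounds.

*Irrepresentability.* Suppose that $\mu=\max_i|v_i|\le3(\log b/b)^{1/2}$. We have $\Sigma_{X,00}=\Sigma_{Y,00}=1$ and, for $i,j\ge1$,
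$$|\Sigma_{X,0i}|\le\sigma|v_i|,\quad|\Sigma_{Y,0i}|\le\sigma^3|v_i|,\quad|(\Sigma_X-I)_{ij}|\le|v_iv_j|,\quad|(K\Sigma_Y-I)_{ij}|\le|v_iv_j|. \tag{3}$$
Here $S=\{(l,l):0\le l\le b\}$ and $\Gamma_{(i,j),(l,l)}=(\Sigma_{X,il}\Sigma_{Y,jl}+\Sigma_{Y,il}\Sigma_{X,jl})/2$. By (3),
$$\Gamma_{SS}D^{-2}=I+e_0a^T+F,\qquad a_0=0,\quad\|a\|_1\le1,\quad\|F\|_{1,\infty}\le C\mu^2.$$
Since $(I+e_0a^T)^{-1}=I-e_0a^T$, it follows that $\|(\Gamma_{SS}D^{-2})^{-1}\|_{1,\infty}\le3$ for large $b$. In particular, $\kappa_\Gamma\le3K$.

Again by (3), $\|\Gamma_{eS}D^{-2}\|_1$ is at most $C\mu/\sigma$ for $e=(0,i)$ or $(i,0)$, and at most $C\mu^2$ for $e=(i,j)$ with distinct $i,j\ge1$. It is zero if $e$ involves an omitted variable. As $K\le k$,
$$1-\alpha\le C\mu/\sigma\le Ck^{-1/4}(\log k)^{1/2}\le1/2 .$$
The alternative therefore belongs to $\mathcal Q$.

*Indistinguishability.* Let $v,v'$ be independent and uniform on the unit sphere, and put $\rho=v^Tv'$. For covariances $I+E$ and $I+E'$ with eigenvalues in $(0,2)$, the product of the two likelihood ratios against $N(0,I)$ has null expectation $\det(I-EE')^{-1/2}$. For both of our choices of $(x,u)$, a two-dimensional calculation gives
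$$\det\{I-E_v(x,u)E_{v'}(x,u)\}=\{1+(u-2x^2)\rho\}(1-u\rho)\ge(1-\rho^2)e^{-4\sigma^2|\rho|}.$$
For the inequality, note that $0\le u\le1$ and $0\le x\le\sigma\le1/2$. The first factor is at least $1+u\rho$ if $\rho\le0$, and at least $(1+u\rho)(1-2x^2\rho)$ otherwise.

The density of $\rho$ is at most $\{b/(2\pi)\}^{1/2}(1-\rho^2)^{(b-3)/2}$. Put $m=\max(n_X,n_Y)$. The chi-squared divergence of the mixture over $v$ from the null satisfies
$$1+\chi^2\le\Big(\frac b{2\pi}\Big)^{1/2}\int_{\mathbb R}\exp\{-(b-3-2m)\rho^2/2+4m\sigma^2|\rho|\}\,d\rho .$$
Since $m\le ck$ and $m\sigma^2\le ck^{1/2}$, this is at most $1.01$ for small $c$ and large $k$. The total variation distance is then at most $0.05$.

The event $\mu\le3(\log b/b)^{1/2}$ has probability at least $0.95$ for large $b$. Conditioning the prior on it raises the distance to at most $0.1$. Hence $\mathcal R(\mathcal Q)\ge0.45$. ∎

### Proof of Lemma 1

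**Lemma 4.** *If $T\subseteq V$ has $m\ge1$ elements, there are lists $J\subseteq T$ and $J'\subseteq V$, each of $t=\lceil m/(2d)\rceil$ distinct indices, such that $\Delta_{JJ'}$ is diagonal and nonsingular.*

*Proof.* For $i\in T$, choose $\pi(i)$ with $\Delta_{i\pi(i)}\ne0$. Join distinct $i,i'\in T$ if $\Delta_{i'\pi(i)}\ne0$ or $\Delta_{i\pi(i')}\ne0$. This graph has at most $m(d-1)$ edges. By Turán's theorem, it has an independent set of size at least $m/(2d-1)$. Let $J$ consist of $t$ of its elements. The map $\pi$ is injective on $J$, and $J'=\pi(J)$ has the required property. ∎

Put $A=(\Omega_X+\Omega_Y)/2$, $E=\Delta/2$ and $R=U^c$. Then
$$\Sigma_Z^{-1}=\Omega_XA^{-1}\Omega_Y=A-EA^{-1}E.$$
Define
$$E_0=A_{RR}^{-1/2}E_{RR}A_{RR}^{-1/2},\qquad F=A_{RR}^{-1/2}(EA^{-1}E)_{RR}A_{RR}^{-1/2}\prec I,$$
where submatrices are taken before powers. The identity $\det\Sigma_{UU}=\det\Sigma\,\det\{(\Sigma^{-1})_{RR}\}$ gives
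$$B(\{1,\ldots,p\})-B(U)=\log\det(I-E_0^2)-2\log\det(I-F).$$
For $U=V$ the right side vanishes, so $B(V)=B(\{1,\ldots,p\})$.

The inverse of a positive definite matrix dominates the inverse of any principal submatrix padded with zeros. Hence $F\succeq E_0^2$, and
$$B(V)-B(U)\ge-\log\det(I-F)\ge\operatorname{tr}F\ge0.$$
If $V\setminus U$ is nonempty, apply Lemma 4 to it. The same domination, used on both sides, and the arithmetic–geometric mean inequality give
$$\operatorname{tr}F\ge\|A_{JJ}^{-1/2}E_{JJ'}A_{J'J'}^{-1/2}\|_F^2\ge t\Big\{\frac{(\det E_{JJ'})^2}{\det A_{JJ}\det A_{J'J'}}\Big\}^{1/t}.$$
By Hadamard's inequality, each determinant in the denominator is at most the product of its diagonal entries. Condition (2) then bounds the right side below by $t\tau^2$. ∎

### Proof of Theorem 3

**Lemma 5.** *If $\epsilon\le\tau/20$, then steps (b) and (c), applied to the fixed set $V$, give the conclusions of Theorem 3 with probability at least $1-4p^{-\eta}$.*

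*Proof.* Let $w_i=(\Omega_X^V+\Omega_Y^V)_{ii}$, so that $w_i\le\omega_i$ by (1). Consider the at most $p^2$ nonzero vectors $x=w_i^{-1/2}e_i\pm w_j^{-1/2}e_j$ with $i\le j$ in $V$. Each ratio $x^T\tilde\Omega_Gx/x^T\Omega_G^Vx$ is distributed as $f/\chi_f^2$, where $f=n-|V|+1>n-k$. With probability at least $1-4p^{-2\eta}$, all these ratios lie within $2\epsilon$ of one. Polarization and (1) then give
$$|\tilde\Delta_{ij}-\Delta_{ij}|\le2\epsilon(w_iw_j)^{1/2},\qquad|\hat w_i/w_i-1|\le2\epsilon .$$
Since $2\epsilon<9\epsilon(1-2\epsilon)$ and $\tau-2\epsilon>9\epsilon(1+2\epsilon)$, step (c) keeps exactly the nonzero entries, with their correct signs. ∎

The assumption of Theorem 3 gives $\epsilon<\tau^2/(34d)$. By Lemma 5, it suffices to show that $\hat V=V$ with probability at least $1-24p^{-\eta}$. We group competing sets by their distance from $V$, as in Wainwright (2009).

Fix $U\ne V$ with $|U|\le k$. Put $a=|V\setminus U|$, $a'=|U\setminus V|$ and $m=a+a'$. For $G\in\{X,Y,Z\}$ and $W\in\{U,V\}$, consider
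$$\log\det\hat\Sigma_{G,WW}-\log\det\hat\Sigma_{G,U\cap V,U\cap V}.$$
After centring, each of these six variables satisfies Lemma 2 with $\nu=n-k$. There are at most $p^m$ sets $U$ for each $m$. Thus, outside an event of probability $12\sum_{m\ge1}p^{-\eta m}\le24p^{-\eta}$, all six centred variables are at most $m\epsilon$ in absolute value, for every $U$.

Since $\hat B$ is unbiased, $\hat B(V)-\hat B(U)$ is then within $8m\epsilon$ of $B(V)-B(U)$. Lemma 1 yields
$$\{\hat B(V)-\lambda|V|\}-\{\hat B(U)-\lambda|U|\}\ge a\Big(\frac{\tau^2}{2d}-17\epsilon\Big)+a'\epsilon>0 .$$
Hence $\hat V=V$. ∎

### Proof of Theorem 4

We need a test whose error exponent grows with the number of entries tested, even if their estimation errors are strongly correlated.

**Lemma 6.** *Let $J=(j_1,\ldots,j_t)$ and $J'=(j_1',\ldots,j_t')$ each list $t$ distinct indices, and let $Q=J\cup J'$. Suppose that we observe $2f$ independent vectors from each of $N(0,\Theta_1^{-1})$ and $N(0,\Theta_2^{-1})$ on $\mathbb R^Q$, where $f\ge Ct$. Put $w_i=(\Theta_1+\Theta_2)_{ii}$ and $D=(\Theta_2-\Theta_1)_{JJ'}$. There is a test of*
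$$H_0:D=0\qquad\text{against}\qquad H_1:D\text{ is diagonal and }|D_{ll}|\ge\tau(w_{j_l}w_{j_l'})^{1/2}\text{ for all }l,$$
*with both error probabilities at most $\exp\{Ct\log(2t)-cf\tau^2t\}$.*

*Proof. Preliminaries.* Let $M=\Xi^T\Xi/f$, where $\Xi$ is a standard Gaussian $f\times|Q|$ matrix. Call an eigenvalue of $M$ exceptional if it lies outside $[1/4,4]$.

As $|Q|\le2t$ and $f\ge Ct$, the set of $\Xi$ for which all singular values of $f^{-1/2}\Xi$ lie in $[3/4,5/4]$ has probability at least $1/2$ (Davidson & Szarek, 2001). The vector of singular values is 1-Lipschitz in the Frobenius norm. If $M$ has more than $h$ exceptional eigenvalues, then $\Xi$ is therefore at distance at least $(fh)^{1/2}/4$ from this set. Gaussian isoperimetry gives, for every real $h>0$,
$$\mathrm{pr}(M\text{ has more than }h\text{ exceptional eigenvalues})\le e^{-fh/32}. \tag{4}$$

Let $\psi(x)=1/\min\{\max(x,1/4),4\}$. By rotational invariance, $E\psi(M)=aI$ for a known $a\in[1/4,4]$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Applying this to $x\mapsto\psi(x^2)$ and the matrix $f^{-1/2}\left(\begin{smallmatrix}0&\Xi\\\Xi^T&0\end{smallmatrix}\right)$ shows that $\Xi\mapsto\psi(M)$ is $Cf^{-1/2}$-Lipschitz.

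*The test.* For $g=1,2$, let $S_g$ and $\tilde S_g$ be the sample second-moment matrices of the two halves of sample $g$. Then $M_g=\Theta_g^{1/2}S_g\Theta_g^{1/2}$ and $\tilde M_g=\Theta_g^{1/2}\tilde S_g\Theta_g^{1/2}$ are independent copies of $M$. Put
$$P=S_1^{-1}+S_2^{-1},\qquad\hat E=(\tilde S_2^{-1}-\tilde S_1^{-1})/a.$$

A configuration consists of signs $z_1,\ldots,z_t$ and scales $r_i\in\{2^uP_{ii}:u\in\mathbb Z,\ |u|\le t+3\}$ for $i\in Q$. There are at most $\exp\{Ct\log(2t)\}$ configurations. Given one, let $L$ and $L'$ be the $t\times|Q|$ matrices with $l$th rows $r_{j_l}^{-1/2}e_{j_l}^T$ and $z_lr_{j_l'}^{-1/2}e_{j_l'}^T$, respectively. Define
$$H=(I+LPL^T+L'PL'^T)^{-1/2},\qquad T=\operatorname{tr}\phi\{\operatorname{sym}(HL\hat EL'^TH)\},$$
where $\operatorname{sym}A=(A+A^T)/2$ and $\phi$ truncates to $[-121,121]$. We reject if $T>\tau t/272$ for some configuration.

*Concentration.* Put $h=\tau t/(400\times2905)$. Condition on the first halves, and suppose that each $M_g$ has at most $h$ exceptional eigenvalues. Fix a configuration for which
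$$D_*=HL(\Theta_2-\Theta_1)L'^TH$$
satisfies $\|D_*\|\le1$. With $L_g=HL\Theta_g^{1/2}$ and $L_g'=HL'\Theta_g^{1/2}$,
$$HL\hat EL'^TH=D_*+\sum_{g=1}^2(-1)^gL_g(a^{-1}\tilde M_g^{-1}-I)L_g'^T. \tag{5}$$

Since $S_g^{-1}\preceq P$, both $L_gM_g^{-1/2}$ and $L_g'M_g^{-1/2}$ have norm at most one. Let $\Pi_g$ project onto the eigenvectors of $M_g$ with eigenvalue at most $4$. Then $\|L_g\Pi_g\|\le2$, $\|L_g'\Pi_g\|\le2$, and $I-\Pi_g$ has rank at most $h$. Set
$$F=\sum_{g=1}^2(-1)^gL_g\Pi_g\{a^{-1}\psi(\tilde M_g)-I\}\Pi_gL_g'^T .$$
We have $\|F\|\le2\times4\times15=120$, so $\phi$ leaves $\operatorname{sym}(D_*+F)$ unchanged.

If each $\tilde M_g$ has at most $h$ exceptional eigenvalues, the symmetric parts of (5) and $D_*+F$ differ by a matrix of rank at most $12h$. Their eigenvalue counting functions then differ by at most $12h$. Since $\phi$ has total variation $242$,
$$|T-\operatorname{tr}(D_*+F)|\le2904h.$$
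The variable $\operatorname{tr}F$ has conditional mean zero and is $C(t/f)^{1/2}$-Lipschitz in the Gaussian matrices of the second halves. Gaussian concentration gives $\mathrm{pr}(|\operatorname{tr}F|>h)\le2e^{-cfh^2/t}$. Together with (4), this shows that
$$|T-\operatorname{tr}D_*|\le\tau t/400 \tag{6}$$
with conditional probability at least $1-4e^{-cf\tau^2t}$.

*The null.* Here $D_*=0$ for every configuration. The error bound follows from (4), (6) and a union bound over configurations.

*The alternative.* Each ratio $(S_g^{-1})_{ii}/\Theta_{g,ii}$ is distributed as $f/\chi^2_{f-|Q|+1}$. By the chi-squared Chernoff bound, all $P_{ii}/w_i$ lie in $[2^{-t-2},2^{t+2}]$, except with probability $Cte^{-cft}$. Some configuration then has $w_i\le r_i<2w_i$ for all $i$, and $z_l=\operatorname{sgn}D_{ll}$ for all $l$.

The Cauchy–Schwarz inequality gives $|(\Theta_2-\Theta_1)_{ij}|\le(w_iw_j)^{1/2}$. For this configuration, $L(\Theta_2-\Theta_1)L'^T$ is therefore diagonal with entries in $[\tau/2,1]$. Hence $\|D_*\|\le1$ and $\operatorname{tr}D_*\ge(\tau/2)\operatorname{tr}H^2$.

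The matrix $A=L(\Theta_1+\Theta_2)L^T+L'(\Theta_1+\Theta_2)L'^T$ has trace at most $2t$, so at least $t/2$ of its eigenvalues are at most $4$. Each $M_g^{-1}$ is dominated by $4I$ plus a matrix of rank at most $h$. Consequently, $H^{-2}$ is dominated by $I+4A$ plus a matrix of rank at most $4h$. At least $t/2-4h\ge t/4$ eigenvalues of $H^{-2}$ are thus at most $17$.

It follows that $\operatorname{tr}D_*\ge\tau t/136$, and (6) gives $T>\tau t/272$. Adding the failure probabilities proves the lemma. ∎

We now define the search. Put $f=\lfloor(n-2k)/2\rfloor$. Given a set $W$ with $|W|\le2k$ and lists $J,J'\subseteq W$, regress the variables in $Q=J\cup J'$ on those in $W\setminus Q$, separately in each group. Orthonormal residual contrasts supply $2f$ independent Gaussian vectors with precision matrix $(\Omega_G^W)_{QQ}$. Apply the test of Lemma 6 to them. If $W\supseteq V$, then (1) gives $D=\Delta_{JJ'}$ and $w_i\le\omega_i$.

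Call a set $U$ with $|U|\le k$ refuted if this test rejects for some $W\supset U$ with $1\le m=|W\setminus U|\le k$ and some lists $J\subseteq W\setminus U$, $J'\subseteq W$ of length $t=\lceil m/(2d)\rceil$. Let $\hat V$ be a smallest unrefuted set, or the empty set if none exists. For a large enough constant in Theorem 4, the error bound in Lemma 6 is at most $p^{-(\eta+3)m}$.

Every test of $U=V$ has $D=0$, and there are at most $p^{m+2t}\le p^{3m}$ such tests for each $m$. Thus $V$ is refuted with probability at most $2p^{-\eta}$.

If $U\ne V$ and $|U|\le|V|$, then $m=|V\setminus U|\ge\max(1,|U\setminus V|)$. There are at most $p^{3m}$ such sets for each $m$. For each one, take $W=U\cup V$ and the lists given by Lemma 4 for $V\setminus U$. These satisfy $H_1$. All such sets are therefore refuted, except with probability $2p^{-\eta}$.

Hence $\hat V=V$ with probability at least $1-4p^{-\eta}$. The sample size also ensures $\epsilon\le\tau/20$, so Lemma 5 completes the proof. ∎

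### Proof of Corollary 1

The upper bounds follow from Theorems 3 and 4 with $\eta=2$. For the lower bound, note that $\log p/(16\tau^2)\ge2$ and $N\ge p^2/8$. If $n\le k+\log p/(16\tau^2)$, then $4\tau^2(n-k+2)_+\le\frac12\log p$. Since $p\ge32$, Theorem 1(a) gives
$$\mathcal R\{\mathcal P(k,d,\tau)\}\ge1-\frac{\frac12\log p+\log2}{2\log p-3\log2}\ge\frac12 .\qquad∎$$
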